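# A POLYNOMIAL EXCHANGE ALGORITHM WITH $n+1$ CONSTRAINTS IN CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We minimize a supremum of affine functions of $n$ variables under an arbitrary family of affine constraints. The data and the feasible level sets are assumed bounded; no Haar or Slater condition is imposed. We give a deterministic exchange algorithm, in real arithmetic, that carries at most $n+1$ of the given affine functions and $O(n)$ further numbers from one iteration to the next. Each iteration asks for one nearly most violated constraint. The number of iterations needed for an $\varepsilon$-solution is polynomial in $n$ and linear in $\log(1/\varepsilon)$ and in the logarithm of a condition number of the problem and the starting data. If violations are computed to within $\varepsilon(n+1)^{-O(n)}$, polynomially many more iterations turn the working set into a minimal convex support that certifies the accuracy. In general no smaller set can do so.*

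The exchange method of Cheney and Goldstein [4] solves a convex program in $N$ free variables while holding only $N+1$ of the affine functions that define it. Laurent and Carasso [10], developing a recursion of Töpfer [15], freed this method from the Haar condition and from all topology on the index set. Their main theorem ([10], § 7.2) states that an $\varepsilon$-solution, and a minimal convex support certifying it, are reached after finitely many iterations. It gives no bound on their number. The algorithm may hold $2N$ indices, it assumes a Slater point, and it computes suprema with errors below $\varepsilon/2^N$. Finite termination has since been proved for other exchange methods; see for instance [18].

The known polynomial methods remember more. The volumetric method of Vaidya [16] and its successors [9, 14] need only $O(N\log(N/\varepsilon))$ oracle calls on normalized data, but they keep a large multiple of $N$ constraints; Anstreicher [1] reduced this number to $25N$. The ellipsoid method and the method of simplices [17] keep a full matrix of aggregated data, and certificates for such methods are built from additional stored cuts [7, 13]. The closest work to ours is on the rescaling methods of Chubanov [5] and of Dadush, Végh and Zambelli [6]. The version of Muramatsu *et al.* [12], for homogeneous semi-infinite systems, keeps only one index more than the dimension, but it also carries a full scaling matrix.

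We show that the memory of the original exchange method, with a few extra vectors, is enough for a polynomial bound. Put $d=N+1$. Our algorithm keeps at most $d$ indices and no matrix. Under the boundedness assumption and with the starting data of § 1.2, it finds an $\varepsilon$-solution in

$$O(d^5\Lambda\log d)$$

iterations, where $\Lambda$ is the logarithm of $d/\varepsilon$ times a condition number. No Slater point is needed, and suprema are computed only to within $\varepsilon/144$. After $O(d^5(\Lambda+d\log d)\log d)$ more iterations, the working set is itself a certificate (§ 7.2). For best approximation in a normed space, the bound depends only on the dimension and the relative accuracy (§ 7.3). To our knowledge, no published method is polynomial with this memory.

There are three costs. The power of $d$ is higher than for the methods with more memory. The intermediate working sets need not be convex supports, as they are in [10]. The construction of the certificate needs the tolerance $\varepsilon d^{-O(d)}$, which is finer than that of [10].

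Several tools are borrowed. The exchange rule of § 2 is the one used for barycentric spanners [3]. The search of § 3 is the method of multiplicative weights [2, 11], and alternating such a search with changes of coordinates is the principle of [5, 6]. The volume used in § 4 underlies the Kovner–Besicovitch measure of symmetry [8]. Sub-problems of decreasing dimension come from [10, 15]. What we add is a centering procedure that lets the working set replace the scaling matrix (§ 4), and a rule for choosing the indices of the certificate irrevocably, each one taking the place freed by the loss of a dimension (§ 5).

## 1. PROBLEM AND HYPOTHESES

### 1.1. The problem

Let $E$ be the Euclidean space of dimension $n$. Let $L,S,U$ be disjoint sets, where $L$ has $l<n$ elements, and put $T=S\cup U$. Given bounded maps $b:L\cup T\to E$ and $c:L\cup T\to\mathbf R$, write

$$\ell_t(x)=\langle x,b(t)\rangle-c(t),\qquad f=\sup_{t\in S}\ell_t,\qquad g=\sup_{t\in U}\ell_t .$$

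An empty supremum is $-\infty$. The vectors $b(t)$, $t\in L$, are independent and span a subspace $V$. Put

$$W=\{x\mid \ell_t(x)=0,\ t\in L\},\qquad N=n-l,\qquad d=N+1\ge2 .$$

The problem is

$$\text{(P)}\qquad \alpha=\inf\{f(x)\mid x\in W,\ g(x)\le0\},$$

and $\alpha$ is assumed finite. An *$\varepsilon$-solution* is a point $x\in W$ with $g(x)\le\varepsilon$ and $f(x)\le\alpha+\varepsilon$.

As in [10], a finite set $A\subset T$ is a *convex support* of $V$ if $\operatorname{co}b(A)$ meets $V$. It is a *minimal convex support* (m.c.s.) if no proper subset has this property. Let $\alpha_A\le\alpha$ be the value of (P) when $S$ and $U$ are replaced by $A\cap S$ and $A\cap U$. A *certificate* for $x$ is an m.c.s. $A$ that meets $S$ and satisfies $f(x)\le\alpha_A+\varepsilon$.

Let $\chi$ be the indicator function of $S$, and put $h_a=\max(f-a,g)$. A *call with tolerance $\eta$* at $(x,a)\in W\times\mathbf R$ returns some $t\in T$ such that

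$$\ell_t(x)-a\chi(t)\ge h_a(x)-\eta .$$

This is the operation performed once per iteration in [10], § 6.1, and we count iterations by calls. Any admissible answer may be given, so two calls at the same point may return different indices. The data $b(t),c(t)$ are available as long as $t$ is kept. We compute exactly with real numbers, using arithmetic operations, comparisons and exponentials.

### 1.2. Hypothesis and starting data

We assume:

(H) *no non-zero $w\in V^\perp$ satisfies $\langle w,b(t)\rangle\le0$ for all $t\in T$.*

Equivalently, the feasible level sets of (P) are bounded. The algorithm starts from:

- a point $x_0\in W$;
- a set $A^0\subset T$ of $N$ indices whose vectors $b(t)$ are independent modulo $V$;
- a number $\bar a\ge\alpha$.

In [10] the cone of the vectors $w$ occurring in (H) is assumed to be a subspace, and the vectors of the initial string span $E$ together with $V$. These conditions imply (H) and supply $A^0$. The number $\bar a$ can be dispensed with at a small cost (§ 6.3).

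For a set $A$ of $N$ indices, let $\det A$ be the absolute value of the determinant of the projections of the $b(t)$, $t\in A$, on $V^\perp$. With $B=\sup_{t\in T}\|b(t)\|$, put

$$\sigma=\frac1B\min_{w\in V^\perp,\ \|w\|=1}\ \sup_{t\in T}\langle w,b(t)\rangle,\qquad \sigma_0=\frac{(\det A^0)^{1/N}}B ,$$

$$\Gamma=\varepsilon+|\bar a|+\sup_{t\in T}|\ell_t(x_0)|,\qquad \Lambda=\log\frac{d\,\Gamma}{\varepsilon\,\sigma\sigma_0}.$$

Both $\sigma$ and $\sigma_0$ lie in $(0,1]$. The algorithm uses none of these numbers, and it does not depend on the Euclidean structure. In the proofs we therefore choose the unit of length so that $B=1$. All constants implied by $O(\cdot)$ are absolute.

## 2. BASES AND EXCHANGES

### 2.1. An auxiliary problem

Sections 2 to 5 concern the following situation. On a Euclidean affine space $Y$ of dimension $d$ we have a family of affine functions $s_t$ and an affine objective $\varphi$. Their linear parts satisfy $\|s_t'\|\le2$ and $\|\varphi'\|\le1$. Put

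$$\psi=\inf_t s_t,\qquad C=\{y\in Y\mid\psi(y)\ge0\}.$$

We assume that $C$ has diameter at most $R$, and that $s_t\le R$ on $C$ for all $t$. A call at $y$ returns an index $t$ with $s_t(y)\le\psi(y)+\eta$, where $\eta>0$.

We work in an affine subspace $F\subset Y$ of dimension $m\ge1$ and direction $F_0$, and we write

$$v=\min_{C\cap F}\varphi .$$

There is always a *current point* $z\in F$ with $\psi(z)\ge4\eta$. There is also a *basis*, that is, a list $t_1,\dots,t_m$ of indices whose linear parts are independent on $F_0$. Together they define coordinates on $F$:

$$\xi_j(y)=s_{t_j}(y)/s_{t_j}(z),\qquad j=1,\dots,m .$$

Let $e_1,\dots,e_m\in F_0$ be the dual vectors, so that $y=z+\sum_j(\xi_j(y)-1)e_j$.

Two quantities will measure progress. The first is the absolute value $J$ of the determinant of $\xi_1',\dots,\xi_m'$ in an orthonormal basis of $F_0$. The second is the $m$-dimensional volume of

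$$D(z)=\{w\in F_0\mid |s_t'(w)|\le s_t(z)\ \text{for all }t\}.$$

This is a symmetric convex body, and $z+D(z)\subset C$. This inclusion and Hadamard's inequality give

$$\operatorname{vol}D(z)\le R^m,\qquad J\le(2/\eta)^m. \tag{1}$$

### 2.2. Adapting the basis

The basis is *adapted* to $z$ if

$$|s_t'(e_j)|\le4s_t(z)\qquad\text{for all }t\text{ and }j. \tag{2}$$

To adapt it, make calls at the $2m$ points $z\pm e_j/2$ in turn. If a call at $z\pm e_j/2$ returns an index $t$ with $s_t$ negative at that point, *exchange* $t_j$ for $t$ and begin again. Stop after a full round without an exchange.

LEMMA: *Each exchange produces a basis and at least doubles $J$. The procedure ends with an adapted basis.*

*Proof:* An exchange multiplies $J$ by $|s_t'(e_j)|/s_t(z)>2$. By (1), there are finitely many exchanges. At the end, $\psi(z\pm e_j/2)\ge-\eta$ for every $j$. Hence $|s_t'(e_j)|\le2(s_t(z)+\eta)\le4s_t(z)$ for every $t$. ∎

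## 3. A SEARCH THAT KEEPS NO INDEX

Suppose that the basis is adapted to $z$. Put $M=12d^2$ and consider the simplices

$$\Omega=\Big\{y\in F\ \Big|\ \xi_j(y)\ge0\ \text{for all } j,\ \sum_j\xi_j(y)\le2M\Big\},$$

$$\Omega_0=\Big\{y\in\Omega\ \Big|\ \sum_j\xi_j(y)=M\Big\}.$$

Let $Q$ be the part of $\Omega$ or of $\Omega_0$ on which $\varphi$ does not exceed a given number. Each vertex of $Q$ is a vertex of the simplex or the point where an edge is cut. So $Q$ has at most $(d+1)^2$ vertices, and they are easily computed.

### 3.1. The procedure

Put $\beta=1/(2048M^2)$, and let $k_0$ be the least integer exceeding $16\beta^{-1}\log(d+1)$. Thus $k_0=O(d^4\log d)$.

The *search in $Q$ with threshold $\lambda\ge0$* fails at once if $Q$ is empty. Otherwise, for $k=1,\dots,k_0$:

1° Let $y_k$ be the barycenter of the vertices $\zeta$ of $Q$, with weights proportional to $\exp\big(\beta\sum_{i<k}\pi_i(\zeta)\big)$. Make a call at $y_k$, and let $t$ be the answer.

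2° If $s_t(y_k)\ge\lambda+\eta$, return $y_k$. Otherwise put $\pi_k=s_t/s_t(z)$.

The search fails if no point has been returned after $k_0$ calls. Only the single affine function $\sum_i\pi_i$ has to be stored.

### 3.2. Property of the search

LEMMA: *A returned point $y$ belongs to $Q$ and satisfies $\psi(y)\ge\lambda$. The search cannot fail if some $y^\circ\in Q$ satisfies*

$$s_t(y^\circ)\ge\lambda+\tfrac12s_t(z)\qquad\text{for all }t. \tag{3}$$

*Proof:* The first assertion follows from the definition of a call. Suppose that (3) holds and that the search fails. Since $s_t(z)\ge4\eta$, we have

$$\pi_k(y^\circ)-\pi_k(y_k)\ge\tfrac14\qquad(k=1,\dots,k_0).$$

By (2), two values of $\pi_k$ on $\Omega$ differ by at most $16M$. Put

$$Z_k=\sum_\zeta\exp\Big(\beta\sum_{i\le k}\big(\pi_i(\zeta)-\pi_i(y_i)\big)\Big).$$

The terms of $Z_{k-1}$ are proportional to the weights defining $y_k$, and the mean of $\pi_k(\zeta)-\pi_k(y_k)$ for these weights is zero. The inequality $e^x\le1+x+x^2$, valid for $|x|\le1$, therefore gives

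$$Z_k\le(1+256\beta^2M^2)Z_{k-1}\le e^{\beta/8}Z_{k-1}.$$

Hence $Z_{k_0}\le(d+1)^2e^{\beta k_0/8}$. On the other hand, $\sum_i\pi_i$ is at least as large at some vertex as it is at $y^\circ$, so $Z_{k_0}\ge e^{\beta k_0/4}$. These two bounds contradict the choice of $k_0$. ∎

## 4. CENTERING AND DESCENT

### 4.1. Centering

Let the current point be $p$, with $\psi(p)\ge8\eta$, and put

$$K(p)=\{y\in C\cap F\mid\varphi(y)\le\varphi(p)\}.$$

To *center at $p$*, start from $z=p$ and repeat the following operations. Adapt the basis to $z$, and search in $\Omega_0\cap\{\varphi\le\varphi(p)\}$ with threshold $0$. If the search fails, stop. If it returns $y$, *move* the current point to

$$z^+=\Big(1-\frac1d\Big)z+\frac{p+y}{2d}.$$

THEOREM:

(a) *At all times $z=(p+\bar z)/2$ for some $\bar z\in K(p)$. In particular $z\in K(p)$, and $s_t(z)\ge s_t(p)/2\ge4\eta$ for all $t$.*

(b) *Each move at least doubles $\operatorname{vol}D(z)$, so the procedure ends.*

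(c) *At the end, $K(p)\subset\Omega$, and $|\varphi'(e_j)|\le4(\varphi(p)-v)$ for all $j$.*

*Proof:* (a) Initially $\bar z=p$. A move replaces $\bar z$ by $(1-1/d)\bar z+y/d$, and $y\in K(p)$.

(b) Put $w=y-p$. Since $y,p\in C$, we have $|s_t'(w)|\le s_t(y)+s_t(p)$ for all $t$. It follows that

$$D(z^+)\supset\Big(1-\frac1d\Big)D(z)+\frac1{2d}[-w,w]. \tag{4}$$

Let $\gamma=\sup_t|s_t'(w)|/s_t(z)$ be the gauge of $w$ with respect to $D(z)$. Some $\xi_j(y)$ is at least $M/m\ge12d$, while $\xi_j(p)\le2$ by (a). Thus $\gamma\ge12d-2$.

By symmetry and convexity, every chord of $(1-1/d)D(z)$ parallel to $w$ has length at most $2(1-1/d)\|w\|/\gamma$. Adding the segment in (4) lengthens each of these chords by $\|w\|/d$. By Fubini's theorem,

$$\frac{\operatorname{vol}D(z^+)}{\operatorname{vol}D(z)}\ge\Big(1-\frac1d\Big)^{m-1}\Big(1-\frac1d+\frac\gamma{2d}\Big)\ge\frac1e\Big(7-\frac2d\Big)>2 .$$

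By (1), the number of moves is finite.

(c) The $\xi_j$ are non-negative on $K(p)$. Suppose that $\sum_j\xi_j(y)>2M$ for some $y\in K(p)$. As $\sum_j\xi_j(z)=m<M$, the segment $[z,y]$ meets $\Omega_0$ at a point $y^\circ$ of the half nearer to $z$. This point satisfies $\varphi(y^\circ)\le\varphi(p)$, and it satisfies (3) with $\lambda=0$. The last search could not then have failed.

Finally, $z\pm e_j/4\in C$ by (2). Hence $|\varphi'(e_j)|/4\le\varphi(z)-v\le\varphi(p)-v$. ∎

### 4.2. A descent step

Fix $\theta\ge0$ and put

$$v(\theta)=\min\{\varphi(y)\mid y\in F,\ \psi(y)\ge\theta\},$$

assuming that this set is non-empty. With the current point $p$, where $\psi(p)\ge8\eta$, we keep a bound $G\ge\varphi(p)-v(\theta)$. The value $G=+\infty$ is allowed. A *$\theta$-step* is the following procedure.

1° Center at $p$. Replace $G$ by $\min\big(G,\ \varphi(p)-\min_\Omega\varphi\big)$.

2° If $G\le\theta$, declare the descent complete, with result $p$. Otherwise make a *trial*: search in $\Omega\cap\{\varphi\le\varphi(p)-G/4\}$ with threshold $\theta/2$.

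3° If the trial fails, halve $G$ and return to 2°. If it returns $y$, replace $G$ by $7G/8$ and end the step with the new current point $p^+=(z+y)/2$.

LEMMA: *The number $G$ remains a valid bound, and*

$$\varphi(p^+)\le\varphi(p),\qquad\psi(p^+)\ge\tfrac14(\psi(p)+\theta).$$

*If $\theta=0$ and $\varphi$ is not constant on $F$, the step produces $p^+$ after $O(\log d)$ trials, and*

$$\tfrac14(\varphi(p)-v)\le\varphi(p^+)-v\le\tfrac78(\varphi(p)-v). \tag{5}$$

*Proof:* By theorem 4.1(c), $\min_\Omega\varphi\le v\le v(\theta)$, so 1° keeps $G$ valid. The same statement shows that, after 1°,

$$G\le16M(\varphi(p)-v). \tag{6}$$

Suppose that $\varphi(p)-v(\theta)\ge G/2$ at a trial, and let $y^*$ attain $v(\theta)$. Then $y^*\in K(p)\subset\Omega$. The point $(z+y^*)/2$ lies in the set being searched and satisfies (3) with $\lambda=\theta/2$, so the trial succeeds. Halving $G$ after a failure is therefore correct.

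After a success, $\varphi(p^+)\le\varphi(p)-G/8$, which justifies the new bound $7G/8$. By concavity, $\psi(p^+)\ge\psi(z)/2+\theta/4\ge(\psi(p)+\theta)/4$.

Now let $\theta=0$, with $\varphi$ not constant on $F$. As $p$ is interior to $C$, we have $G\ge\varphi(p)-v>0$, so the descent is never declared complete. A trial can fail only if $G>2(\varphi(p)-v)$. By (6) this happens $O(\log d)$ times. The right inequality of (5) follows from $\varphi(p^+)\le\varphi(p)-G/8$. The left one follows from $p^+=p/4+\bar z/4+y/2$, with $\bar z,y\in C\cap F$. ∎

### 4.3. Complete descent

Let $\delta>0$ and $\eta\le\delta/24$. A *complete descent* starts from a point with $\psi\ge\delta$ and from $G=+\infty$. It performs $\delta$-steps until it is declared complete.

COROLLARY: *A complete descent makes $O(\log(dR/\delta))$ trials. Its result $p$ satisfies*

$$\psi(p)\ge\delta/3,\qquad\varphi(p)\le v(\delta)+\delta .$$

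*Its final basis is adapted to a point $z$ with $\psi(z)\ge\delta/6$.*

*Proof:* By lemma 4.2, every step preserves the inequality $\psi(p)\ge\delta/3\ge8\eta$. By (6), the first finite value of $G$ is at most $16MR$. Each trial multiplies $G$ by at most $7/8$, and the descent ends when $G\le\delta$. The last assertion follows from theorem 4.1(a). ∎

## 5. SUCCESSIVE FIXING OF CONSTRAINTS

A descent forgets the constraints that justify its lower bound. We now collect the indices of a certificate one at a time. Each chosen constraint is pushed into $C$ far enough to raise the minimum, and is then treated as an equality. The rise of the minimum will force its multiplier to be positive, whatever indices are chosen later.

### 5.1. Reduction of the dimension

Let $k_1$, and then $k_2$, be the least integers such that

$$(7/8)^{k_1}\le\frac1{25dM},\qquad(7/8)^{k_2}\le4^{-k_1}.$$

Put $\kappa=k_1+k_2+1=O(\log d)$.

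Suppose that $\varphi$ is not constant on $F$, and that the current point $p$ satisfies $\psi(p)\ge8\cdot4^\kappa\eta$. A *reduction* replaces $(F,p)$ by a pair $(\tilde F,\tilde p)$ as follows. Every $0$-step in it starts with $G=+\infty$.

1° Perform $k_1$ successive $0$-steps from $p$, and call the result $q$. Center at $q$. This gives a point $z$, a basis and coordinates $\xi_j$.

2° Choose $i$ with $\xi_i(p)$ maximal, and put $t=t_i$. Take as current point the point $\hat p\in[z,p]$ at which $\xi_i=3M$. Put

$$u=s_t(\hat p),\qquad\tilde F=\{y\in F\mid s_t(y)=u\}.$$

The index $t$ is now *fixed*. The other $m-1$ indices form a basis for $\tilde F$.

3° If $\varphi$ is constant on $\tilde F$, put $\tilde p=\hat p$. Otherwise obtain $\tilde p$ from $\hat p$ by $k_2$ successive $0$-steps in $\tilde F$.

LEMMA: *The reduction is well defined. With $\tilde v=\min_{C\cap\tilde F}\varphi$, it has the following properties:*

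(a) *$\xi_i(p)\ge6M$, so that $s_t(p)\ge2u>0$;*

(b) *$\psi(\tilde p)\ge4^{-\kappa}\psi(p)$;*

(c) *$s_t(y^*)<u$ for every minimizer $y^*$ of $\varphi$ on $C\cap F$;*

(d) *$2\tilde v-\varphi(\tilde p)>v$.*

*Proof:* A $0$-step divides $\psi$ by at most $4$, so 1° is legitimate. Put $\Delta=\varphi(p)-v$ and $\Delta'=\varphi(q)-v$. By (5),

$$0<4^{-k_1}\Delta\le\Delta'\le\frac{\Delta}{25dM}. \tag{7}$$

(a) Theorem 4.1, applied at $q$, gives

$$\Delta-\Delta'\le\varphi(p)-\varphi(z)\le4\Delta'\sum_j|\xi_j(p)-1| .$$

If every $\xi_j(p)$ lay in $[0,6M)$, we would have $\Delta\le(24dM+1)\Delta'$, contrary to (7). This proves (a). In particular $\hat p$ exists, and it lies in the half of $[z,p]$ nearer to $z$.

(b) We have $\psi(\hat p)\ge\min(\psi(z),\psi(p))\ge4^{-k_1}\psi(p)/2$. So the steps in 3° are legitimate too, and (b) follows.

(c) On $K(q)\subset\Omega$ we have $\xi_i\le2M$, hence $s_t<u$. The set $K(q)$ contains every minimizer.

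(d) By the last argument, $\tilde F$ does not meet $K(q)$. Thus $\tilde v>v+\Delta'$. Since $\varphi(\hat p)\le\varphi(p)$, we also have $\varphi(\hat p)-\tilde v\le\Delta$. By (5) and (7),

$$\varphi(\tilde p)-\tilde v\le(7/8)^{k_2}\Delta\le\Delta' ;$$

this is trivially true if $\varphi$ is constant on $\tilde F$. Therefore $2\tilde v-\varphi(\tilde p)\ge\tilde v-\Delta'>v$. ∎

### 5.2. Positivity of the multipliers

THEOREM: *Let $\psi(p^0)\ge\delta$ and $\eta\le4^{-d\kappa}\delta/8$. Starting from $(Y,p^0)$, apply reductions until $\varphi$ is constant on the current subspace. At most $d$ reductions are made. The set $I$ of fixed indices has independent linear parts $s_t'$, and*

$$\varphi=\mu+\sum_{t\in I}\rho_ts_t\quad\text{on }Y,\qquad\text{with all }\rho_t>0\ \text{ and }\ \mu\ge2\min_C\varphi-\varphi(p^0).$$

*Proof:* Each reduction lowers the dimension by one. By lemma 5.1(b), the condition on $\psi(p)$ holds at each of them. Each fixed function is non-constant on a subspace on which all the earlier ones are constant, which proves the independence.

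We prove by backward induction that, for every pair $(F,p)$ of the sequence,

$$\varphi=\mu+\sum\rho_\tau s_\tau\quad\text{on }F,\qquad\rho_\tau>0,\qquad\mu\ge2v-\varphi(p), \tag{8}$$

where $\tau$ runs over the indices fixed from that pair onward. For the last pair the sum is empty, and $\mu=v=\varphi(p)$.

Suppose that (8) holds for $(\tilde F,\tilde p)$, with constant $\tilde\mu$. By lemma 5.1(d), $\tilde\mu>v$. An affine function on $F$ that vanishes on $\tilde F$ is a multiple of $s_t-u$. So there is a real number $\rho$ such that

$$\varphi=\tilde\mu+\sum\rho_\tau s_\tau+\rho(s_t-u)\quad\text{on }F. \tag{9}$$

Evaluate (9) at a minimizer $y^*$ of $\varphi$ on $C\cap F$. This gives $\rho(s_t(y^*)-u)\le v-\tilde\mu<0$. By lemma 5.1(c), $\rho>0$.

Next evaluate (9) at $p$. By lemma 5.1(a),

$$\rho u\le\rho(s_t(p)-u)\le\varphi(p)-\tilde\mu .$$

Hence $\mu=\tilde\mu-\rho u$ satisfies $\mu\ge2\tilde\mu-\varphi(p)>2v-\varphi(p)$, and (8) holds for $(F,p)$. ∎

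## 6. THE ALGORITHM

### 6.1. Description

Put $\delta=\varepsilon/6$. For $(x,a,r)\in W\times\mathbf R^2$ and $t\in T$, define

$$s_t(x,a,r)=r+a\chi(t)-\ell_t(x),\qquad\text{so that}\qquad\inf_{t\in T}s_t=r-h_a(x).$$

The algorithm has three phases. In each of them, one of the variables $a,r$ is frozen, which defines a space $Y$ of dimension $d$. The other variable is the objective $\varphi$.

Each phase starts from a point $p^0$ at which $r-h_a(x)\ge\delta$. We add to the family one artificial function,

$$s_*=\varphi(p^0)+\delta-\varphi .$$

Then $\psi(p^0)\ge\delta$, and the addition changes neither $v$ nor $v(\delta)$ for $F=Y$. A call in the sense of § 2.1 is one call for (P), followed by a comparison with $s_*$.

The initial basis of a phase consists of $*$ and $N$ indices of $T$. For the first phase these indices are those of $A^0$. For a later phase they form a subset $A\subset T$ of the preceding final basis, with $N$ elements and with $\det A$ maximal.

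*First phase* ($a=\bar a$, $\varphi=r$, $\eta=\delta/24$). One call at $(x_0,\bar a)$ provides a number $r_0$ with $\delta\le r_0-h_{\bar a}(x_0)\le2\delta$. Perform a complete descent in $Y$ from $(x_0,r_0)$. Let $(x_1,r_1)$ be its result.

*Second phase* ($r=6\delta$, $\varphi=a$, $\eta=\delta/24$). Perform a complete descent in $Y$ from $(x_1,\bar a)$. Let $(x_2,a_2)$ be its result.

*Third phase* ($a=a_2$, $\varphi=r$, $\eta=4^{-d\kappa}\delta/8$). Perform the reductions of theorem 5.2 from $(x_2,7\delta)$. Let $A^*$ be the set of fixed indices that belong to $T$.

The output is the pair $(x_2,A^*)$.

### 6.2. Properties of the three phases

LEMMA: *The three phases are well defined, and:*

(a) *each satisfies the assumptions of § 2.1, with a common bound $R=O(\Gamma/\sigma)$;*

(b) *the set $A$ passed to the next phase satisfies $(\det A)^{1/N}\ge\sigma\delta/(24dR)$;*

(c) *$h_{\bar a}(x_1)\le r_1\le2\delta$;*

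(d) *$a_2\le\bar a$, and $4\delta\le\inf_Wh_{a_2}\le h_{a_2}(x_2)\le6\delta$.*

*Proof:* The assertions are obtained phase by phase. Assertion (b) provides the next initial basis, while (c) and (d) show that the next starting point is admissible.

(a) The bounds on the linear parts hold because $B=1$. On $C$, the frozen variable and the inequality $s_*\ge0$ give $r\le O(\Gamma)$ and $a\le\bar a+\delta$. Hence $\ell_t(x)\le O(\Gamma)$ for all $t\in T$, and

$$\sigma\|x-x_0\|\le\sup_{t\in T}\big(\ell_t(x)-\ell_t(x_0)\big)=O(\Gamma).$$

Thus $|\ell_t(x)|=O(\Gamma/\sigma)$ on $C$. For $t\in S$, the inequality $r+a\ge\ell_t(x)$ now bounds both $r$ and $a$ from below by $-O(\Gamma/\sigma)$.

(b) By corollary 4.3, the final basis is adapted to a point $z$ with $\delta/6\le s_t(z)\le R$ for all $t$. Let $w\in V^\perp$ be a unit vector, regarded as a direction of $Y$. Its coordinates with respect to the $e_j$ are $s_{t_j}'(w)/s_{t_j}(z)$, and $s_*'(w)=0$. By (2),

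$$\sigma\le\sup_{t\in T}|\langle w,b(t)\rangle|\le\frac{24R}\delta\sum_{t_j\in T}|\langle w,b(t_j)\rangle| .$$

Consider the matrix whose rows are the projections on $V^\perp$ of the $b(t_j)$, $t_j\in T$. It has $N$ or $N+1$ rows, and its $N$ singular values are at least $\sigma\delta/(24R\sqrt d)$. It has at most $d$ minors of order $N$. By the Cauchy–Binet formula, one of them has absolute value at least $d^{-1/2}\big(\sigma\delta/(24R\sqrt d)\big)^N$.

(c) Since $\bar a\ge\alpha$, we have $\inf_Wh_{\bar a}\le0$. Thus $v(\delta)\le\delta$ in the first phase, and corollary 4.3 applies.

(d) A descent does not increase $\varphi$, so $a_2\le\bar a$. Its result lies in $C$, so $h_{a_2}(x_2)\le6\delta$. Suppose that $h_{a_2}(x)<4\delta$ for some $x\in W$. Then $h_a(x)\le5\delta$ for some $a<a_2-\delta$. In the second phase this gives $v(\delta)<a_2-\delta$, contrary to corollary 4.3. ∎

### 6.3. Starting without an upper bound

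If $U$ is empty, a call at $x_0$ provides $\bar a$. In general, the inequality $\bar a\ge\alpha$ has served only to obtain $r_1\le2\delta$, and this can be tested.

If no bound is known, repeat the first phase with $\bar a=\varepsilon2^{2^j}$, $j=0,1,\dots$, until $r_1\le2\delta$. Indices are passed from one run to the next as between phases. The last value of $\bar a$ is at most $\max(2\varepsilon,\alpha^2/\varepsilon)$.

Define $\Lambda$ with $\alpha$ in place of $\bar a$. There are then $O(\log(2+\Lambda))$ runs. By lemma 6.2(b), the corresponding parameter of each run is $O(\Lambda)$. The bounds below therefore remain true after multiplication by $O(\log(2+\Lambda))$.

## 7. COMPLEXITY OF THE ALGORITHM

### 7.1. Counting moves and exchanges

Apart from the moves of § 4.1, the current point changes in two ways during a phase: from $z$ to $p^+$ at the end of a step, and from $z$ to $\hat p$ in a reduction. We call these changes *shifts*.

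LEMMA: *Suppose that a phase has $\nu$ shifts, $\nu_1$ moves and $\nu_2$ exchanges, and let $J_0$ be the initial value of $J$. Then*

$$\nu_1\le d\log_2\frac{R\sqrt d}\delta+d\nu,\qquad\nu_2\le\log_2\frac{(2/\eta)^d}{J_0}+(\nu+\nu_1)\,d\log_2(3M).$$

*Proof:* Consider

$$\Phi=R^{-m}\operatorname{vol}D(z),\qquad\Psi=(\eta/2)^mJ .$$

Both are at most $1$, by (1). A final passage to dimension zero ends the phase and can be ignored.

Initially $D(z)$ contains a ball of radius $\delta/2$, hence a cube of side $\delta/\sqrt d$. So $\Phi\ge(\delta/(R\sqrt d))^d$ at the start. Exchanges leave $\Phi$ unchanged, and a move at least doubles it. A shift carries $z$ at most halfway to a point of $C$. It divides each $s_t(z)$ by at most $2$, and hence $\Phi$ by at most $2^d$.

Passing from $F$ to $\tilde F$ replaces $D(z)$ by a central section. By symmetry and the Brunn–Minkowski inequality, no parallel section is larger. Since the width of $D(z)$ is at most $R$, this passage does not decrease $\Phi$. The first bound follows.

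An exchange at least doubles $\Psi$. A move or a shift to a point $z^+$ divides $\Psi$ by $\prod_j\xi_j(z^+)$. Each of these factors is at most $3M$; for $\hat p$ this follows from the maximality of $\xi_i(p)$. Passing from $F$ to $\tilde F$ divides $J$ by the norm of $\xi_i'$ on $F_0$, which is at most $2/\eta$. So it does not decrease $\Psi$. The second bound follows. ∎

### 7.2. Main theorem

THEOREM: *Suppose that $\alpha$ is finite, that* (H) *holds, and that $x_0$, $A^0$, $\bar a$ are given as in § 1.2. Let $d=n-l+1$. For every $\varepsilon>0$, and whatever admissible answers the calls return, the algorithm of § 6.1 has the following properties.*

1° *It carries at most $d$ indices of $T$ and $O(n)$ real numbers from one call to the next. A call brings at most one new index into the working set.*

2° *The first two phases use the tolerance $\varepsilon/144$ and end after $O(d^5\Lambda\log d)$ calls. The point $x_2$ is an $\varepsilon$-solution of* (P).

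3° *The third phase uses a tolerance $\varepsilon d^{-O(d)}$ and ends after $O(d^5(\Lambda+d\log d)\log d)$ calls. The set $A^*$ is an m.c.s. of $V$ that meets $S$, and*

$$f(x_2)\le\alpha_{A^*}+\varepsilon,\qquad g(x_2)\le\varepsilon .$$

*The number of operations per call is polynomial in $n$.*

*Proof:*

*First part: memory and work.* In a subspace of dimension $m$ there are $m$ basic indices and $d-m$ fixed ones. An index returned by a call either replaces a basic index at once or is discarded.

The subspace $F$ is determined by the fixed indices and the current point. Besides the indices, we store a bounded number of points, scalars and counters, and one affine function during a search. The vectors $e_j$, the vertices of $Q$ and their weights can be recomputed from these data in polynomially many operations.

*Second part: number of calls.* In a phase, every centering except possibly the last is followed by a shift. There are thus at most $\nu+\nu_1+1$ adaptations of the basis, and as many searches other than trials. If the phase has $\nu_3$ trials, its number of calls is at most

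$$1+2d(\nu+\nu_1+\nu_2+1)+k_0(\nu+\nu_1+\nu_3+1). \tag{10}$$

By lemma 6.2(a), $\log(dR/\delta)=O(\Lambda)$. For the initial basis $A\cup\{*\}$ we have $J_0\ge R^{-d}\det A$. The definition of $\sigma_0$ and lemma 6.2(b) therefore give

$$\log\frac{(2/\eta)^d}{J_0}=O\Big(d\Lambda+d\log\frac\delta\eta\Big).$$

In the first two phases, $\nu\le\nu_3=O(\Lambda)$ by corollary 4.3. Lemma 7.1 gives $\nu_1=O(d\Lambda)$ and $\nu_2=O(d^2\Lambda\log d)$.

In the third phase, $\nu\le d\kappa=O(d\log d)$, and $\nu_3=O(d\log^2d)$ by lemma 4.2. Moreover $\log(\delta/\eta)=O(d\log d)$. With $\Lambda'=\Lambda+d\log d$, lemma 7.1 gives $\nu_1=O(d\Lambda')$ and $\nu_2=O(d^2\Lambda'\log d)$.

Since $k_0=O(d^4\log d)$, both stated bounds follow from (10).

*Third part: accuracy.* By lemma 6.2(d),

$$f(x_2)\le a_2+\varepsilon,\qquad g(x_2)\le\varepsilon. \tag{11}$$

A feasible point $x$ satisfies $g(x)\le0$ and $h_{a_2}(x)\ge4\delta$, hence $f(x)>a_2$. So $a_2\le\alpha$, and $x_2$ is an $\varepsilon$-solution.

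*Fourth part: the certificate.* In the third phase, $\min_C\varphi\ge4\delta$ and $\varphi(p^0)=7\delta$. Theorem 5.2 gives an identity on $W\times\mathbf R$,

$$r=\mu+\sum_{t\in A^*}\rho_t\big(r+a_2\chi(t)-\ell_t(x)\big)+\rho_*(8\delta-r),$$

with $\mu\ge\delta$, $\rho_t>0$ and $\rho_*\ge0$. Comparing the coefficients of $r$ gives $\sum_{t\in A^*}\rho_t=1+\rho_*$, so $A^*$ is not empty. Taking $r=0$ gives

$$\sum_{t\in A^*}\rho_t\big(\ell_t(x)-a_2\chi(t)\big)=\mu+8\delta\rho_*>0\qquad\text{for all }x\in W. \tag{12}$$

The left side is constant on $W$, so $\sum\rho_tb(t)\in V$. Thus $A^*$ is a convex support of $V$.

The independence of the $s_t'$, $t\in A^*$, means that the projections of the $b(t)$ on $V^\perp$ are affinely independent. The origin therefore has only one representation as a convex combination of these projections. All its coefficients are positive, so $A^*$ is minimal.

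Applying (12) at a feasible point of (P) shows that $A^*$ meets $S$. More generally, let $x\in W$ satisfy $\ell_t(x)\le0$ for all $t\in A^*\cap U$. Then (12) shows that $\ell_t(x)>a_2$ for some $t\in A^*\cap S$. Hence $\alpha_{A^*}\ge a_2$, and (11) completes the proof. ∎

REMARK: A working set that is to end as a certificate cannot in general have fewer than $d$ elements. For $W=\mathbf R^N$ and $f(x)=\max(x_1,\dots,x_N,-x_1-\dots-x_N)$, the only convex support consists of all $N+1$ indices.

### 7.3. Application to best approximation

Let $y_0,\dots,y_n$ be independent elements of a real normed space, and let $S$ be a subset of the dual unit ball. Suppose that, for any $y$ in the span of $y_0,\dots,y_n$, one call returns $t\in S$ with $t(y)=\|y\|$. For a uniform norm, this means locating a point of largest deviation, with its sign.

Take $L=U=\emptyset$, $b(t)=(t(y_1),\dots,t(y_n))$ and $c(t)=t(y_0)$. Then $d=n+1$ and

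$$f(x)=\Big\|\sum_{i=1}^nx_iy_i-y_0\Big\| .$$

COROLLARY: *For $0<\omega\le1$, one can find a point $x$ and an m.c.s. $A$ such that*

$$\alpha_A\le\alpha\le f(x)\le(1+\omega)\alpha_A$$

*in $O\big(d^5(d\log d+\log(1/\omega))\log d\big)$ calls, keeping at most $n+1$ elements of $S$ and $O(n)$ numbers. The bound does not depend on the space or on $y_0,\dots,y_n$.*

*Proof:* For $k=1,\dots,n$, subtract from $y_k$ the combination of $y_1,\dots,y_{k-1}$ that makes $t_1,\dots,t_{k-1}$ vanish on the difference. Let $t_k$ be the answer to a call at this difference, and let $\tilde y_k$ be the difference divided by its norm. Only the $t_k$ have to be kept. They form $A^0$.

The matrix $(t_i(\tilde y_k))$ is triangular, with unit diagonal and with entries in $[-1,1]$. For $y=\sum_kw_k\tilde y_k$, forward substitution gives

$$\|y\|\le\sum_k|w_k|\le(2^n-1)\max_i|t_i(y)|\le2^n\|y\| . \tag{13}$$

Use the Euclidean structure in which the $w_k$ are orthonormal coordinates. Then $B\le\sqrt n$ and $\det A^0=1$. Hence $\sigma_0\ge1/\sqrt n$. By (13), (H) holds and $\sigma\ge2^{-n}/\sqrt n$.

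Choose $x_0$ so that its residual vanishes on $t_1,\dots,t_n$, and put $\bar a=f(x_0)$. Let $y$ be the difference between a best approximant and the approximant given by $x_0$. Then $|t_i(y)|\le\alpha$ for all $i$. By (13), $\|y\|\le(2^n-1)\alpha$, and so $\bar a\le2^n\alpha$.

Take $\varepsilon=2^{-n-1}\omega\bar a\le\omega\alpha/2$. Since $\Gamma=\varepsilon+2\bar a$, we have $\Lambda=O(n+\log(1/\omega))$. Theorem 7.2 gives $x$ and $A$ with $f(x)\le\alpha_A+\varepsilon$ within the stated number of calls. Finally $\alpha_A\ge\alpha-\varepsilon\ge\alpha/2$, so that $\varepsilon\le\omega\alpha_A$. ∎
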